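# A sharp converse to the gap formula for Pareto subdifferentials of convex set-valued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a regular subdifferentiable convex set-valued mapping, the weak or proper Pareto subdifferential equals the strong subdifferential plus the zero-like operators. We determine when this gap formula implies regularity. The mappings go from a locally convex space $X$ into a finite-dimensional space ordered by a closed, pointed, solid convex cone, and they are connected at the reference point. The proper formula always implies the corresponding regularity. The weak formula holds if and only if strong subgradients generate every face of dimension at most $\dim X$ (every finite-dimensional face if $\dim X=\infty$) of the normal cone to the epigraph. It implies regularity for all such mappings if and only if $\dim X$ exceeds an integer $\kappa$ that depends only on the cone. This integer vanishes exactly for simplicial cones, is given by regular subdivisions for polyhedral cones, and is the Peirce constant for irreducible symmetric cones of rank at least two. The same face condition characterizes the validity of the weak sum rule with all regular partners.

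**Keywords.** Pareto subdifferential; Regular subdifferentiability; Convex set-valued mappings; Concave roof; Symmetric cone.

## 1. INTRODUCTION

Our starting point is the calculus of Laghdir and Echchaabaoui [1]. Let $F:X\rightrightarrows Y$ be convex with respect to a cone $Y_+$, and let $\sigma\in\{w,p\}$ refer to weak or proper efficiency. Suppose that $F$ is $\sigma$-regular subdifferentiable at $(\bar x,\bar y)$, which means that the subgradients of its scalarizations factor through strong subgradients. They obtained the *gap formula*

$$\partial^\sigma F(\bar x,\bar y)=\partial^sF(\bar x,\bar y)+\vartheta_\sigma(X,Y), \tag{1.1}$$

where $\vartheta_\sigma(X,Y)$ is the set of zero-like operators. Under a qualification condition, they also obtained the sum rule

$$\partial^\sigma(F_1+F)(\bar x,\bar y_1+\bar y)=\partial^\sigma F_1(\bar x,\bar y_1)+\partial^sF(\bar x,\bar y). \tag{1.2}$$

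The single-valued versions are due to El Maghri and Laghdir [2]. Without regularity, Lin [3] and Taa [4] proved an inclusion for the weak subdifferential of a sum. Regularity goes back to Raffin [5], and Valadier [6] and Zowe [7] gave conditions under which single-valued mappings have it. In dual form, it asks for an affine selection through each point of the graph of a convex multifunction. Such selections were studied by Zaslavskii and by Rutsky; see [8].

In [1, 2], regularity is a sufficient condition for (1.1). We ask whether it is necessary. To our knowledge, this has not been studied. When $Y$ is finite-dimensional, the question is specific to set-valued mappings, because continuous single-valued convex mappings are then always regular (Remark 3.1).

Assume that $\dim Y=m<\infty$, that $Y_+$ is closed, pointed and solid, and that $F$ is connected at $\bar x$. For $\sigma=p$, regularity is necessary (Theorem 3.2). For $\sigma=w$, formula (1.1) is equivalent to regularity along the low-dimensional faces of the normal cone to the epigraph (Theorem 3.1). This yields a threshold (Theorem 4.1):

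$$\text{the weak gap formula implies $w$-regularity for all such }F\iff \dim X>\kappa(Y_+). \tag{1.3}$$

We define $\kappa(Y_+)$ through the geometry of a base of the dual cone. Some of its values are listed below.

| Ordering cone | $\kappa$ |
|---|---|
| simplicial | $0$ |
| non-simplicial | between $1$ and $m-2$ |
| epigraph of the $\ell_1$-norm, $m\ge3$ | $1$ |
| epigraph of the $\ell_\alpha$-norm, $1<\alpha\le\infty$, $m\ge 3$ | $m-2$ |
| real, complex, quaternionic positive semidefinite matrices of order $\ge2$ | $1,\ 2,\ 4$ |
| exceptional symmetric cone | $8$ |

For example, under the Loewner order on complex Hermitian matrices of any order at least two, the converse fails on $\mathbb R$ and $\mathbb R^2$ and holds on all larger spaces.

Our method is to view an operator as a flat and to ask which flats meet a certain compact convex set. We use the classical dimension count for extreme points of sections (Dubins [9]). One half of Theorem 3.1 is close in spirit to Asplund's theorem on $k$-exposed points [10]. The definition of $\kappa$ refines the notion of a concave roof, for which we refer to Uhlmann [11].

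Section 2 fixes the notation. Section 3 characterizes the two gap formulas. Section 4 proves (1.3) in Subsection 4.1 and computes $\kappa$ in Subsection 4.2. Section 5 treats the sum rule and constrained problems.

## 2. PRELIMINARIES

Throughout, $X$ is a real separated locally convex space of dimension $n\in\{1,2,\dots,\infty\}$, and $X^*$ carries the weak\* topology. The space $Y$ has finite dimension $m\geq1$. It is ordered by a closed convex pointed cone $Y_+$ with nonempty interior. Fix $e\in\operatorname{int}Y_+$ and put

$$K:=\{\lambda\in Y_+^*:\langle\lambda,e\rangle=1\},\qquad K^w:=K,\qquad K^p:=\operatorname{ri}K.$$

The set $K$ is compact and convex, of dimension $m-1$. Its relative interior consists of its strictly positive elements.

We identify $a\in Y$ with the affine function $a(\lambda):=\langle\lambda,a\rangle$ on $K$. Every affine function on $K$ arises in this way, the order of $Y$ becomes the pointwise order, and $e$ becomes the constant $1$. Likewise, the affine maps $K\to X^*$ are exactly the maps $\lambda\mapsto\lambda A:=\lambda\circ A$ with $A\in L(X,Y)$.

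A mapping $F:X\rightrightarrows Y$ is *$Y_+$-convex* if $\operatorname{epi}F:=\{(x,y):y\in F(x)+Y_+\}$ is convex. It is *connected* at $\bar x$ if, on a neighborhood of $\bar x$, it has a selection that is continuous at $\bar x$.

Let $(\bar x,\bar y)\in\operatorname{gr}F$. An operator $A\in L(X,Y)$ belongs to $\partial^sF$, $\partial^wF$ or $\partial^pF$ if $0$ is, respectively, a least, a weakly efficient or a Henig properly efficient point of

$$\{y-\bar y-A(x-\bar x):(x,y)\in\operatorname{gr}F\}.$$

We omit the reference point from the notation. For $\lambda\in K$ and $\sigma\in\{w,p\}$, set

$$\Phi(\lambda):=\{x^*\in X^*:\langle x^*,x-\bar x\rangle\le\langle\lambda,y-\bar y\rangle\ \ \forall(x,y)\in\operatorname{gr}F\},$$

$$\vartheta_\sigma:=\{A\in L(X,Y):\lambda A=0\text{ for some }\lambda\in K^\sigma\}.$$

Thus $\Phi(\lambda)$ is the subdifferential of $\lambda\circ F$.

**Definition 2.1.** [1] The mapping $F$ is *$\sigma$-regular* at $(\bar x,\bar y)$ if $\Phi(\lambda)=\lambda\,\partial^sF$ for all $\lambda\in K^\sigma$.

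We write $(\mathrm G_\sigma)$ for the identity $\partial^\sigma F=\partial^sF+\vartheta_\sigma$.

**Theorem 2.1.** [1, Theorems 3.1 and 4.4] *Let $F$ and $F_1$ be $Y_+$-convex, and let $\sigma\in\{w,p\}$.*

(i) *$A\in\partial^sF$ if and only if $\lambda A\in\Phi(\lambda)$ for all $\lambda\in K$. Also, $A\in\partial^\sigma F$ if and only if $\lambda A\in\Phi(\lambda)$ for some $\lambda\in K^\sigma$.*

(ii) *If $F$ is $\sigma$-regular at $(\bar x,\bar y)$, and one of $F,F_1$ is connected at a common point of their domains, then (1.2) holds for every $\bar y_1\in F_1(\bar x)$.*

For a convex set $C$ and $z\in C$, put

$$D_C(z):=\{h:z\pm\varepsilon h\in C\text{ for some }\varepsilon>0\},\qquad d_C(z):=\dim D_C(z).$$

The set $D_C(z)$ is a linear subspace, and $C\cap(z+D_C(z))$ is the smallest face of $C$ containing $z$.

**Lemma 2.1.** *Let $\pi$ be an affine map with linear part $\pi'$. Then $z$ is an extreme point of $C\cap\pi^{-1}(\pi(z))$ if and only if $\pi'$ is injective on $D_C(z)$. In that case, $d_C(z)\le d_{\pi(C)}(\pi(z))$.*

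*Proof.* We have $D_{C\cap\pi^{-1}(\pi(z))}(z)=D_C(z)\cap\ker\pi'$ and $\pi'(D_C(z))\subseteq D_{\pi(C)}(\pi(z))$. □

## 3. CHARACTERIZATIONS OF THE GAP FORMULAS

Our standing hypothesis is

$$(\mathrm H)\qquad F\text{ is }Y_+\text{-convex},\quad(\bar x,\bar y)\in\operatorname{gr}F,\quad F\text{ is connected at }\bar x.$$

For $A\in L(X,Y)$, let $\Gamma_A:=\{(\lambda,\lambda A):\lambda\in K\}$. Define

$$\Gamma:=\{(\lambda,x^*):\lambda\in K,\ x^*\in\Phi(\lambda)\},\qquad\Gamma_0:=\bigcup_{T\in\partial^sF}\Gamma_T\subseteq\Gamma.$$

Then $w$-regularity means $\Gamma_0=\Gamma$.

Under (H), the pairs $(x^*,-\lambda)$ with $(\lambda,x^*)\in\Gamma$ form a base of the normal cone $N_{\operatorname{epi}F}(\bar x,\bar y)$. Hence faces of $\Gamma$ of dimension $r$ correspond to faces of that cone of dimension $r+1$.

**Lemma 3.1.** *Assume (H).*

(i) *The sets $\Gamma$ and $\partial^sF$ are convex and compact, the latter for pointwise convergence. The set $\Gamma_0$ is compact, with convex fibers $\lambda\,\partial^sF$.*

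(ii) *$(\mathrm G_\sigma)$ holds if and only if every $\Gamma_A$ that meets $\Gamma$ over $K^\sigma$ also meets $\Gamma_0$ over $K^\sigma$. In particular, $\sigma$-regularity implies $(\mathrm G_\sigma)$.*

(iii) *If $\partial^sF=\emptyset$, then $(\mathrm G_\sigma)$ is equivalent to $\sigma$-regularity.*

*Proof.* (i) By connectedness, there are a symmetric neighborhood $V$ of $0$ and $N>0$ such that, for each $x\in\bar x+V$, some $y\in F(x)$ satisfies $y-\bar y\le Ne$. Hence every $\Phi(\lambda)$ lies in the compact set $NV^\circ$. The set $\Gamma$ is defined by closed linear inequalities, so it is convex and compact.

Choose a basis $\lambda_1,\dots,\lambda_m\in K$ of $Y^*$. The map $T\mapsto(\lambda_iT)_i$ identifies $\partial^sF$ with a closed convex subset of $(NV^\circ)^m$. Finally, $\Gamma_0$ is a continuous image of $K\times\partial^sF$.

(ii) We have $A\in\partial^sF+\vartheta_\sigma$ exactly when $\lambda A=\lambda T$ for some $\lambda\in K^\sigma$ and $T\in\partial^sF$. Now apply Theorem 2.1(i).

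(iii) Every point of $\Gamma$ lies on some $\Gamma_A$. So both conditions say that $\Phi(\lambda)=\emptyset$ for all $\lambda\in K^\sigma$. □

**Theorem 3.1.** *Under (H), the formula $(\mathrm G_w)$ holds if and only if*

$$z\in\Gamma,\quad d_\Gamma(z)<n\quad\Longrightarrow\quad z\in\Gamma_0. \tag{3.1}$$

*For $n=\infty$, the inequality means that $d_\Gamma(z)$ is finite.*

*Proof. Necessity.* Let $z=(\lambda_0,x_0^*)\in\Gamma\setminus\Gamma_0$ with $r:=d_\Gamma(z)<n$. We construct $A$ such that $\Gamma_A$ contains $z$ and misses $\Gamma_0$.

Choose continuous linear functionals $\ell_1,\dots,\ell_r$ on $Y^*\times X^*$ that separate the points of $D_\Gamma(z)$. Put $M:=z+\bigcap_{i=1}^r\ker\ell_i$. By Lemma 2.1, $z$ is an extreme point of $\Gamma\cap M$. It does not belong to the compact set $\Gamma_0\cap M$. By Milman's converse of the Krein–Milman theorem, it does not belong to the closed convex hull of that set either.

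There is therefore a continuous linear functional $\ell_0$ with $\ell_0(\cdot-z)<0$ on $\Gamma_0\cap M$. By compactness, there is $\delta>0$ such that

$$\max_{0\le i\le r}|\ell_i(z'-z)|\ge\delta\qquad\forall z'\in\Gamma_0. \tag{3.2}$$

Write $\ell_i(\lambda,x^*)=\langle x^*,x_i\rangle-\langle\lambda,a_i\rangle$. Since $r+1\le n$, there are linearly independent vectors $x_0',\dots,x_r'\in X$. For all small $\varepsilon\ne0$, the vectors $x_i+\varepsilon x_i'$ are linearly independent. Replacing $x_i$ by $x_i+\varepsilon x_i'$ preserves (3.2) with $\delta/2$, because $\Gamma_0$ is compact. We may thus assume that the $x_i$ are linearly independent.

Take $f_i\in X^*$ with $\langle f_i,x_j\rangle=\delta_{ij}$, and define $A$ by

$$\lambda A=x_0^*+\sum_{i=0}^r\big(a_i(\lambda)-a_i(\lambda_0)\big)f_i\qquad(\lambda\in K).$$

Then $z\in\Gamma_A$, and every $\ell_i(\cdot-z)$ vanishes on $\Gamma_A$. By (3.2), $\Gamma_A$ misses $\Gamma_0$, so $(\mathrm G_w)$ fails.

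*Sufficiency for $n=\infty$.* Let $x^*$ be an extreme point of $\Phi(\lambda)$. Lemma 2.1 gives $d_\Gamma(\lambda,x^*)\le m-1$, so $x^*\in\lambda\,\partial^sF$. The Krein–Milman theorem now yields $\Gamma=\Gamma_0$.

*Sufficiency for $n<\infty$.* Suppose that $\Gamma_A$ meets $\Gamma$ and misses $\Gamma_0$. The extreme points of $\Gamma$ belong to $\Gamma_0$, so there exists $T\in\partial^sF$. For $t\ge1$, put

$$A_t:=T+t(A-T),\qquad\pi_t(\lambda,x^*):=x^*-\lambda A_t.$$

The operator $A$ is a convex combination of $A_t$ and $T$, and the fibers of $\Gamma_0$ are convex. Hence

$$\Gamma_{A_t}\cap\Gamma_0=\emptyset\qquad\forall t\ge1. \tag{3.3}$$

In particular, $\lambda(A-T)\neq0$ for all $\lambda\in K$. By compactness, there is a largest $\tau\ge1$ such that $\Gamma_{A_\tau}$ meets $\Gamma$.

Fix a norm on $X$. For $t>\tau$, the compact convex set $\pi_t(\Gamma)$ does not contain $0$. So there is a unit vector $x_t$ with $\langle\cdot,x_t\rangle\le0$ on $\pi_t(\Gamma)$. A cluster point $x$ of $x_t$ as $t\downarrow\tau$ satisfies $x\ne0$ and $\langle\cdot,x\rangle\le0$ on $\pi_\tau(\Gamma)$. Since $0\in\pi_\tau(\Gamma)$, this gives

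$$d_{\pi_\tau(\Gamma)}(0)\le n-1.$$

Let $z$ be an extreme point of $\Gamma\cap\pi_\tau^{-1}(0)=\Gamma\cap\Gamma_{A_\tau}$. By Lemma 2.1, $d_\Gamma(z)\le n-1$. Then (3.1) gives $z\in\Gamma_0$, which contradicts (3.3). □

When $\partial^sF\neq\emptyset$, all the sets $\Phi(\lambda)$ are nonempty, and we define

$$u_x(\lambda):=\max_{x^*\in\Phi(\lambda)}\langle x^*,x\rangle\qquad(x\in X,\ \lambda\in K).$$

By Lemma 3.1(i), $u_x$ is finite, concave and upper semicontinuous. Moreover, $Tx\le u_x$ for every $T\in\partial^sF$.

**Theorem 3.2.** *Under (H), the formula $(\mathrm G_p)$ holds if and only if $F$ is $p$-regular at $(\bar x,\bar y)$. If $\partial^sF\ne\emptyset$, the following are equivalent:*

(a) *$F$ is $w$-regular at $(\bar x,\bar y)$;*

(b) *$F$ is $p$-regular at $(\bar x,\bar y)$;*

(c) *$(\mathrm G_p)$ holds;*

(d) *$u_x$ is affine on $K$ for every $x\in X$.*

*Proof.* By Lemma 3.1(iii), we may assume $\partial^sF\ne\emptyset$. The implications (a)⇒(b)⇒(c) are clear.

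(c)⇒(d). Let $x\ne0$ and $\lambda_0\in\operatorname{ri}K$. Choose an affine function $a\ge u_x$ with $a(\lambda_0)=u_x(\lambda_0)$. Choose also $x_0^*\in\Phi(\lambda_0)$ with $\langle x_0^*,x\rangle=a(\lambda_0)$, and $f\in X^*$ with $\langle f,x\rangle=1$. Define $A$ by

$$\lambda A=x_0^*+(a(\lambda)-a(\lambda_0))f.$$

Then $A\in\partial^pF$ and $Ax=a$. By (c), there are $T\in\partial^sF$ and $\lambda_1\in\operatorname{ri}K$ with $\lambda_1T=\lambda_1A$. Thus $Tx\le u_x\le a$, and the affine functions $Tx$ and $a$ agree at a relative interior point. All three functions therefore coincide.

(d)⇒(a). Comparing support functions, we get

$$\Phi(t\lambda+(1-t)\mu)=t\Phi(\lambda)+(1-t)\Phi(\mu)\qquad(\lambda,\mu\in K,\ 0\le t\le1). \tag{3.4}$$

Let $\lambda_0\in\operatorname{ri}K$, let $x_0^*$ be an extreme point of $\Phi(\lambda_0)$, and let $E$ be the smallest face of $\Gamma$ containing $(\lambda_0,x_0^*)$.

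The projection $E\to K$ is injective by Lemma 2.1. It is also onto. Indeed, for $\lambda\in K$ we can write $\lambda_0=t\lambda+(1-t)\mu$ with $0<t<1$ and $\mu\in K$. By (3.4), $(\lambda_0,x_0^*)$ is then a proper convex combination of points of $\Gamma$ over $\lambda$ and $\mu$, and these points belong to $E$.

So $E$ is a convex graph over $K$. This means that $E=\Gamma_T$ for some $T$, and necessarily $T\in\partial^sF$. The Krein–Milman theorem gives $\Phi(\lambda_0)=\lambda_0\,\partial^sF$.

It follows that the continuous functions $u_x$ and $\max_{T\in\partial^sF}Tx$ agree on $\operatorname{ri}K$, hence on $K$. This proves (a). □

**Remark 3.1.** The implication (d)⇒(a) uses only that every $\Phi(\lambda)$ is nonempty. It is of a known type; compare [7, 8]. If $F=\{g\}$ is single-valued and continuous at $\bar x$, then $u_x(\lambda)=(\lambda\circ g)'(\bar x;x)$ is affine in $\lambda$. Hence $F$ is $w$-regular.

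## 4. THE CRITICAL DIMENSION

### 4.1. The threshold theorem

Let $u:K\to\mathbb R$ be concave and upper semicontinuous, with hypograph $\operatorname{hyp}u$. Put

$$d_u(\lambda):=d_{\operatorname{hyp}u}(\lambda,u(\lambda)).$$

This is the dimension of the space of directions $h$ such that $u$ is affine on some segment $[\lambda-\varepsilon h,\lambda+\varepsilon h]\subseteq K$. In particular, $d_u(\lambda)\le d_K(\lambda)$.

**Definition 4.1.** Let $r\ge1$ be an integer. A concave upper semicontinuous function $u:K\to\mathbb R$ is an *$r$-roof* if it has a nonempty bounded family $C$ of affine minorants such that

$$d_u(\lambda)<r\quad\Longrightarrow\quad c(\lambda)=u(\lambda)\text{ for some }c\in C.$$

We let $\kappa=\kappa(Y_+)$ be the largest $r$ for which $K$ carries a non-affine $r$-roof. If there is no such $r$, we put $\kappa=0$.

An $r$-roof is also an $r'$-roof for $1\le r'\le r$. Part (ii) of the next lemma says that it is a roof in the sense of [11]. For part (i), compare [11, Proposition 3.2].

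**Lemma 4.1.** *Let $u$ be an $r$-roof.*

(i) *If $d_u(\lambda)<r$, then $u$ is affine on the smallest face of $K$ containing $\lambda$. Hence $d_u(\lambda)=d_K(\lambda)$.*

(ii) *Every $\lambda\in K$ is a convex combination $\sum t_j\mu_j$ of extreme points of $K$ with $u(\lambda)=\sum t_ju(\mu_j)$.*

(iii) *The restriction of $u$ to a face $E$ of $K$ is an $r$-roof on $E$. It is affine if $\dim E\le r$.*

*Proof.* (i) For a suitable $c\in C$, the nonnegative concave function $u-c$ vanishes at $\lambda$. Since $\lambda$ is a relative interior point of the face, $u-c$ vanishes on the whole face.

(ii) The smallest face of $\operatorname{hyp}u$ containing $(\lambda,u(\lambda))$ is a compact subset of the graph of $u$. It is the convex hull of its extreme points $(\mu,u(\mu))$. These satisfy $d_u(\mu)=0$, so $d_K(\mu)=0$ by (i).

(iii) Restriction to a face does not change $d_u$, which proves the first claim. Now let $\dim E\le r$. If $d_u(\lambda)<r$ for some $\lambda\in\operatorname{ri}E$, apply (i). Otherwise $d_u=\dim E$ on $\operatorname{ri}E$, so $u$ is locally affine there, and hence affine there. An upper semicontinuous concave function is continuous along segments, so $u$ is affine on $E$. □

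Taking $E=K$ in (iii) shows that $\kappa$ is well defined and that

$$\kappa\le\max\{m-2,0\}. \tag{4.1}$$

**Theorem 4.1.** *The following are equivalent:*

(a) *every $F:X\rightrightarrows Y$ that satisfies (H) and $(\mathrm G_w)$ at $(\bar x,\bar y)$ is $w$-regular there;*

(b) *$\dim X>\kappa(Y_+)$.*

*Proof.* (b)⇒(a). By Lemma 3.1(iii), we may assume $\partial^sF\ne\emptyset$. Fix $x\in X$, and let $\pi(\lambda,x^*):=(\lambda,\langle x^*,x\rangle)$. Then $\pi(\Gamma)\subseteq\operatorname{hyp}u_x$.

Suppose that $d_{u_x}(\lambda)<\kappa+1$. Take an extreme point $z$ of the nonempty compact convex set $\Gamma\cap\pi^{-1}(\lambda,u_x(\lambda))$. Lemma 2.1 gives

$$d_\Gamma(z)\le d_{u_x}(\lambda)<n.$$

By Theorem 3.1, $z=(\lambda,\lambda T)$ for some $T\in\partial^sF$. Hence $(Tx)(\lambda)=u_x(\lambda)$.

Thus $u_x$ is a $(\kappa+1)$-roof, with family $C=\{Tx:T\in\partial^sF\}$. By the definition of $\kappa$, it is affine. Theorem 3.2 shows that $F$ is $w$-regular.

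(a)⇒(b). Suppose that $n\le\kappa$. Let $u$ be a non-affine $n$-roof with family $C$. Choose $\beta\in\mathbb R$ with $\beta\le c$ on $K$ for all $c\in C$, and choose $f\in X^*\setminus\{0\}$. Put

$$H:=\{(\lambda,t):\lambda\in K,\ \beta\le t\le u(\lambda)\},$$

$$F(x):=\{y\in Y:y(\lambda)\ge t\langle f,x\rangle\ \ \forall(\lambda,t)\in H\}.$$

The graph of $F$ is a convex cone and equals $\operatorname{epi}F$. For large $N$, the map $x\mapsto N|\langle f,x\rangle|e$ is a continuous selection. So (H) holds at $(0,0)$.

Since $u$ is the infimum of its affine majorants,

$$\inf_{y\in F(x)}y(\lambda)=\begin{cases}u(\lambda)\langle f,x\rangle,&\langle f,x\rangle\ge0,\\ \beta\langle f,x\rangle,&\langle f,x\rangle\le0.\end{cases}$$

Consequently,

$$\Phi(\lambda)=[\beta,u(\lambda)]f,\qquad\partial^sF=\{\langle f,\cdot\rangle a:a\in Y,\ \beta\le a\le u\}.$$

We may therefore identify $\Gamma$ with $H$. If $\langle f,x\rangle=1$, then $u_x=u$. By Theorem 3.2, $F$ is not $w$-regular.

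It remains to check (3.1). Let $(\lambda,t)\in H$ with $d_H(\lambda,t)<n$. If $t=\beta$, this point lies on the graph of $a=\beta e$.

Let $t>\beta$. Whenever $u$ is affine near $\lambda$ in a direction $h$, with slope $s$, we have $(h,s)\in D_H(\lambda,t)$. So $d_u(\lambda)\le d_H(\lambda,t)<n$, and some $c\in C$ satisfies $c(\lambda)=u(\lambda)$. A suitable convex combination $a$ of $c$ and $\beta e$ then satisfies $\beta\le a\le u$ and $a(\lambda)=t$.

Thus (3.1) holds, and Theorem 3.1 gives $(\mathrm G_w)$. □

In particular, $\kappa$ does not depend on the choice of $e$. By (4.1), the condition $\dim X\ge\dim Y-1$ is sufficient for (a), whatever the cone.

**Remark 4.1.** Connectedness cannot be omitted from (a). Suppose that $\kappa\ge1$. Take the mapping constructed above on a line $X_1\subset X$, and give it empty values off $X_1$. The subgradients of the new mapping, of each kind, are the extensions of those of the old one. Zero-like operators extend by composition with a continuous projection onto $X_1$. Hence $(\mathrm G_w)$ holds and regularity fails, whatever the dimension of $X$.

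### 4.2. Computation of the threshold

A *regular subdivision* of a polytope $K$ consists of the projections of the bounded faces of $\operatorname{hyp}u$, for a concave piecewise affine function $u$. These projections, of all dimensions, are its *cells*. The subdivision is *nontrivial* if $u$ is not affine; see [12].

**Theorem 4.2.**

(i) *$\kappa(Y_+)=0$ if and only if $Y_+$ is simplicial.*

(ii) *Let $Y_+$ be polyhedral and $r\ge1$. Then $\kappa(Y_+)\ge r$ if and only if $K$ has a nontrivial regular subdivision in which every cell of dimension less than $r$ is a face of $K$.*

(iii) *Let $m\ge3$. If a nonempty open piece of the relative boundary of $K$ is a $C^2$ hypersurface with positive Gauss curvature, then $\kappa(Y_+)=m-2$.*

(iv) *For two cones of the kind considered here, $\kappa(Y_+^1\times Y_+^2)=\max\{\kappa(Y_+^1),\kappa(Y_+^2)\}$.*

*Proof.* (i) If $K$ is a simplex, every $1$-roof is affine, by Lemma 4.1(ii) and the uniqueness of barycentric coordinates.

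If $K$ is not a simplex, then $Y$ is not a vector lattice, by Yudin's theorem [13]. Choose $a,b\in Y$ without a supremum, and let $u$ be the least concave majorant of $\max\{a,b\}$ on $K$. Its hypograph is the closed set

$$\operatorname{conv}(\operatorname{gr}a\cup\operatorname{gr}b)-(\{0\}\times\mathbb R_+).$$

The extreme points of this set lie in $\operatorname{gr}a\cup\operatorname{gr}b$. So $u$ is a $1$-roof with $C=\{a,b\}$. If $u$ were affine, it would be the supremum of $a$ and $b$.

(ii) By Lemma 4.1(ii), an $r$-roof $u$ is the least concave majorant of its values at the vertices. It is therefore piecewise affine. Let $E$ be a cell with $\dim E<r$, and let $\lambda\in\operatorname{ri}E$. Then $d_u(\lambda)=\dim E$. By Lemma 4.1(i), $E$ is the smallest face of $K$ containing $\lambda$.

Conversely, let $u$ induce a subdivision as in the statement, and let $E$ be a cell of dimension less than $r$. Choose an affine function $a_E$ equal to $u$ on $E$. Choose an affine function $b_E\ge0$ whose zero set in $K$ is the face $E$. For large $N$, we have $a_E-Nb_E\le u$ at the vertices of $K$, hence on $K$ by concavity. These finitely many minorants show that $u$ is an $r$-roof.

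(iii) Give $\operatorname{aff}K$ a Euclidean structure, and let $O$ be the given piece of $\operatorname{bd}K$. For each $\lambda\in\operatorname{bd}K$, choose an affine function $b_\lambda$ with unit gradient, nonnegative on $K$ and zero at $\lambda$.

No nondegenerate segment in $\operatorname{bd}K$ has an endpoint in $O$. Hence, for a fixed $\lambda_*\in O$ and small $\varepsilon>0$, the cap $Q:=\{\mu\in K:b_{\lambda_*}(\mu)\le\varepsilon\}$ satisfies $Q\cap\operatorname{bd}K\subseteq O$.

We claim that, for some $\delta>0$,

$$b_\lambda(\mu)\ge\delta|\mu-\lambda|^2\quad\text{whenever }\lambda\in\operatorname{bd}K,\ \mu\in K,\ \{\lambda,\mu\}\cap Q\ne\emptyset. \tag{4.2}$$

Otherwise, there are such pairs with $b_{\lambda_j}(\mu_j)<|\mu_j-\lambda_j|^2/j$. We may assume that $\lambda_j\to\lambda$, $\mu_j\to\mu$ and $b_{\lambda_j}\to b$. Then $b(\lambda)=b(\mu)=0$, so $[\lambda,\mu]$ is a boundary segment with an endpoint in $O$. Thus $\lambda=\mu\in O$. Near this point, $K$ is the epigraph of a strongly convex $C^2$ function. There the inequality in (4.2) holds with a fixed constant, a contradiction.

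Now let $u:=-\big(\max\{\varepsilon-b_{\lambda_*},0\}\big)^2$. This function is concave and non-affine, and its gradient is $2$-Lipschitz. It is constant on the level sets of $b_{\lambda_*}$, so $d_u\ge m-2$ on $\operatorname{ri}K$. For $\lambda\in\operatorname{bd}K$, put

$$c_\lambda(\mu):=u(\lambda)+\langle\nabla u(\lambda),\mu-\lambda\rangle-\delta^{-1}b_\lambda(\mu).$$

If $\lambda$ or $\mu$ lies in $Q$, then $c_\lambda(\mu)\le u(\mu)$ by (4.2) and Taylor's inequality. If neither does, then $c_\lambda(\mu)\le0=u(\mu)$. The family $(c_\lambda)$ is bounded, and $c_\lambda(\lambda)=u(\lambda)$. So $u$ is an $(m-2)$-roof, and (4.1) gives the result.

(iv) The bases $K_1,K_2$ of the two dual cones are faces of $K$. Every point of $K$ has the form $\lambda=t\mu_1+(1-t)\mu_2$ with $\mu_i\in K_i$, and the two summands are unique.

Let $u$ be an $r$-roof on $K$. Concavity and Lemma 4.1(ii) give $u(\lambda)=tu(\mu_1)+(1-t)u(\mu_2)$. So if $u$ is not affine, one of its restrictions to $K_1,K_2$ is a non-affine $r$-roof.

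Conversely, let $u_1$ be a non-affine $r$-roof on $K_1$ with family $C_1$. The function $u(\lambda):=tu_1(\mu_1)$ is concave, upper semicontinuous and non-affine. It satisfies $d_u(\lambda)\ge d_{u_1}(\mu_1)$ for $t>0$, and it vanishes for $t=0$. Hence it is an $r$-roof with family $C_1\times\{0\}$. The same argument applies to $K_2$. □

We turn to the cone of squares of a simple Euclidean Jordan algebra of rank at least two, with Peirce constant $\nu$. For the Lorentz cone in $\mathbb R^m$, $\nu=m-2$. For real, complex and quaternionic Hermitian matrices, $\nu=1,2,4$. For the exceptional algebra, $\nu=8$.

Identify $Y^*$ with $Y$ by the trace form, and take $e$ to be the unit. Write $E\vee E'$ for the smallest face of $K$ containing $E$ and $E'$. We use three standard facts; see [14, Chapters III–V].

- **(F1)** The extreme points of $K$ are the primitive idempotents, and they have norm $1$.
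- **(F2)** For distinct extreme points $\mu,\mu'$, the face $\mu\vee\mu'$ is a ball of dimension $\nu+1$.
- **(F3)** Let $E$ be a nonempty face and $\mu\notin E$ an extreme point. Every extreme point of $E\vee\mu$ lies in $\mu'\vee\mu$ for some extreme point $\mu'$ of $E$.

Fact (F3) expresses that the faces form a projective geometry. It is trivial in rank two. For the matrix algebras, faces correspond to subspaces and it is linear algebra. In the exceptional case, it holds because any two lines of the octonion plane meet.

**Theorem 4.3.** *An irreducible symmetric cone of rank at least two with Peirce constant $\nu$ has $\kappa=\nu$.*

*Proof. Lower bound.* Take $a\in Y$ of norm $1$, non-constant on $K$, and put $u(\mu):=-a(\mu)^2$. If $\lambda$ is not extreme, then $d_K(\lambda)\ge\nu+1$ by (F2), so $d_u(\lambda)\ge\nu$.

If $\lambda$ is extreme, then (F1) gives, for all $\mu\in K$,

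$$(a(\mu)-a(\lambda))^2\le|\mu-\lambda|^2\le2-2\langle\lambda,\mu\rangle.$$

Therefore

$$c_\lambda(\mu):=a(\lambda)^2-2a(\lambda)a(\mu)-2+2\langle\lambda,\mu\rangle$$

is an affine minorant of $u$ with $c_\lambda(\lambda)=u(\lambda)$. These minorants form a bounded family, so $u$ is a non-affine $\nu$-roof. (That such functions are roofs on the complex state space is observed in [11, Proposition 2.3].)

*Upper bound.* Let $u$ be a $(\nu+1)$-roof. By (F2) and Lemma 4.1(iii), $u$ is affine on every face $\mu\vee\mu'$ spanned by two extreme points.

Fix $\lambda\in\operatorname{ri}K$ and an affine function $a\ge u$ with $a(\lambda)=u(\lambda)$. The function $g:=a-u$ is convex and nonnegative. Suppose that $g$ vanishes at two distinct extreme points $\mu,\mu'$. It then vanishes at their midpoint, which is a relative interior point of $\mu\vee\mu'$. Since $g$ is affine and nonnegative on that face, it vanishes on the whole face.

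By Lemma 4.1(ii), we can write $\lambda=\sum_{j=1}^Nt_j\mu_j$ with $t_j>0$, $\mu_j$ extreme and $g(\mu_j)=0$. Put $E_j:=\mu_1\vee\dots\vee\mu_j$.

Suppose that $g=0$ on $E_j$. By (F3) and the preceding observation, $g$ vanishes at all extreme points of $E_{j+1}$. By convexity, it vanishes on $E_{j+1}$. By induction, $g=0$ on $E_N$. This face contains $\lambda\in\operatorname{ri}K$, so it equals $K$. Thus $u$ is affine. □

Together with Theorem 4.2(i) and (iv), this determines $\kappa$ for every symmetric cone.

**Example 4.1.** Let $k\ge2$, $Y=\mathbb R\times\mathbb R^k$, $Y_+=\{(s,z):s\ge\|z\|_\alpha\}$ and $e=(1,0)$. Then $K$ is the unit ball of the dual norm. We denote its points by $\xi$.

For $1<\alpha<\infty$, the boundary of $K$ has positive curvature at the points with no zero coordinate. So $\kappa=k-1$.

For $\alpha=1$, $K$ is a cube, so $\kappa\ge1$. A $2$-roof is affine on each square face. Its vertex values therefore have vanishing mixed second differences, so they are the values of an affine function. By Lemma 4.1(ii), the roof is affine. Hence $\kappa=1$.

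For $\alpha=\infty$, $K$ is the cross-polytope. The function $u(\xi)=-|\xi_1|$ satisfies $d_u\ge k-1$ in the interior. At every boundary point, it is touched by one of its minorants $-1+\sum_{j\ge2}\pm\xi_j$. Hence $\kappa=k-1$.

**Example 4.2.** In the last case, the threshold can be seen on a single formula. Let $b:=(0,(1,0,\dots,0))\in Y$, and define $F:\mathbb R^n\rightrightarrows Y$ by

$$F(x):=\begin{cases}x_1[-b,b],&x_1\ge0,\\ \{-2x_1e\},&x_1\le0.\end{cases}$$

Up to adding $Y_+$ to its values, this is the mapping from the proof of Theorem 4.1, with $u=-|\xi_1|$ and $\beta=-2$. At $(0,0)$ we have

$$\Phi(\xi)=[-2,-|\xi_1|]\times\{0\}.$$

Every affine minorant of $u$ is at most $-1$ at $\xi=0$. Thus $0\in\Phi(0)$ does not come from a strong subgradient, and $F$ is not $w$-regular for any $n$.

Nevertheless, $(\mathrm G_w)$ holds for $n\le k-1$. For $n\ge k$, consider $Ax:=(0,(0,x_2,\dots,x_k))$. Then $\Gamma_A$ meets $\Gamma$ only at $(0,0)\notin\Gamma_0$, so $(\mathrm G_w)$ fails. Adding variables on which $F$ does not depend destroys the gap formula.

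## 5. SUM RULES AND EFFICIENCY CONDITIONS

We now find the exact hypotheses on $F$ for the sum rule, and for the passage from weak to strong solutions in [1, Corollary 5.1].

Let $S\ni\bar x$ be closed and convex, and let $R_S$ be its indicator mapping, with value $\{0\}$ on $S$ and $\emptyset$ elsewhere. This mapping is $w$-regular at $(\bar x,0)$ [1, Lemma 5.1]. For $A\in L(X,Y)$, consider the problem

$$(\mathrm P_{A,S})\qquad\text{Minimize }F(x)-A(x-\bar x),\quad x\in S.$$

The pair $(\bar x,\bar y)$ is a weakly efficient solution exactly when $A\in\partial^w(F+R_S)$. It is a strongly efficient solution exactly when $A\in\partial^s(F+R_S)$.

**Theorem 5.1.** *Under (H), the following are equivalent:*

(a) *the face condition (3.1) holds;*

(b) *the sum rule (1.2) holds with $\sigma=w$ for every $Y_+$-convex $F_1$ that is $w$-regular at $(\bar x,\bar y_1)\in\operatorname{gr}F_1$;*

(c) *for all $A$ and $S$ as above, $(\bar x,\bar y)$ is weakly efficient for $(\mathrm P_{A,S})$ if and only if it is strongly efficient for $(\mathrm P_{A+B,S})$ for some $B\in\vartheta_w$.*

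*If $\dim X>\kappa(Y_+)$, these conditions are equivalent to the $w$-regularity of $F$ at $(\bar x,\bar y)$. If $\dim X\le\kappa(Y_+)$, they hold for some $F$ that satisfies (H) and is not $w$-regular.*

*Proof.* By Theorem 3.1, (a) is equivalent to $(\mathrm G_w)$. Assume it, and let $F_1$ be as in (b). Apply Theorem 2.1(ii) with the roles of $F$ and $F_1$ exchanged. This gives

$$\partial^w(F_1+F)=\partial^sF_1+\partial^wF=\partial^sF_1+\partial^sF+\vartheta_w. \tag{5.1}$$

By Theorem 2.1(i), the regularity of $F_1$ gives $\partial^sF_1+\vartheta_w=\partial^wF_1$. So (b) follows.

Next take $F_1=R_S$ in (5.1). We get

$$\partial^w(F+R_S)\subseteq\partial^s(F+R_S)+\vartheta_w.$$

The opposite inclusion always holds, and $\vartheta_w=-\vartheta_w$. This proves (c).

Conversely, (b) with $F_1\equiv\{0\}$ is $(\mathrm G_w)$, and so is (c) with $S=X$. The last two assertions follow from Theorem 4.1. □

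If the partner $F_1$ is allowed to be irregular, the threshold disappears.

**Theorem 5.2.** *Assume (H), and let $\sigma\in\{w,p\}$. The sum rule (1.2) holds for every $Y_+$-convex $F_1$ and every $\bar y_1\in F_1(\bar x)$ if and only if $F$ is $\sigma$-regular at $(\bar x,\bar y)$.*

*Proof.* Sufficiency is Theorem 2.1(ii). For necessity, let $\lambda\in K^\sigma$ and $x^*\in\Phi(\lambda)$. Take the constant mapping $F_1(x):=\{y:y(\lambda)\ge0\}$, with $\bar y_1=0$.

Every $\mu\in K\setminus\{\lambda\}$ is unbounded below on this half-space. Theorem 2.1(i) therefore gives

$$\partial^\sigma F_1=\{B:\lambda B=0\},\qquad\partial^\sigma(F_1+F)=\{A:\lambda A\in\Phi(\lambda)\}.$$

The operator $A:=\langle x^*,\cdot\rangle e$ belongs to the second set. By (1.2), $A=B+T$ with $\lambda B=0$ and $T\in\partial^sF$. Hence $x^*=\lambda T$, and $F$ is $\sigma$-regular. □
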